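# Sharp Angle Conditions for Ascent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ascent methods with Armijo–Wolfe steps, applied to functions whose gradient is Hölder continuous with a constant of polynomial growth. Let $c_n$ be lower bounds for the cosines of the angles between search direction and gradient. We find the necessary and sufficient condition on $c_n$ under which bounded values always force $\liminf|\nabla f(x_n)|=0$. For nonincreasing $c_n$ and concave functions of this class on $\mathbb R^d$, $d\ge2$, convergence of the values to the supremum is guaranteed if and only if $\sum c_n^{d/(d+2)}/n=\infty$.

## 1. Introduction

An ascent method moves from $x_n$ to $x_{n+1}=x_n+t_ny_n$ along a unit direction $y_n$ making an acute angle $\theta_n$ with $\nabla f(x_n)$. The main theorem of Wolfe [1, Theorem 2] says that either $f(x_n)\to\infty$ or the gradient tends to zero along those steps which have suitable length and satisfy $\cos\theta_n\ge\delta>0$. It assumes that $\nabla f$ is uniformly continuous on the path. The standard improvement, due to Zoutendijk [2] and Wolfe [3], obtains $\liminf|\nabla f(x_n)|=0$ from $\sum\cos^2\theta_n=\infty$ when the values are bounded and $\nabla f$ is Lipschitz continuous.

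Both results leave something to be desired when the path is unbounded. Their continuity hypotheses may then fail even for a polynomial. Moreover, a small gradient far from the origin does not mean that a concave function is near its supremum.

We allow $\nabla f$ to be Hölder continuous with exponent $\alpha$ and a constant growing like $|x|^\beta$. We require Armijo–Wolfe conditions of every step, and suppose that

$$\cos\theta_n\ge\delta c_n\quad\text{for some }\delta>0\text{ and all }n, \tag{1}$$

where $0<c_n\le1$. We then determine exactly which sequences $c_n$ guarantee each of three conclusions.

(a) Bounded values force $\liminf|\nabla f(x_n)|=0$ if and only if

$$\sum_n b_n\left(\frac{\min\{c_1,\dots,c_n\}}{b_1+\dots+b_n}\right)^{\beta/(\alpha+\beta)}=\infty,\qquad b_n=c_n^{1+1/\alpha}. \tag{2}$$

The case $\alpha=1$, $\beta=0$ is Zoutendijk's condition.

(b) For nonincreasing $c_n$, bounded values force $\liminf(1+|x_n|)|\nabla f(x_n)|=0$ if and only if $\sum c_n/n=\infty$.

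(c) For nonincreasing $c_n$ and concave $f$ on $\mathbb R^d$, $d\ge2$, the conclusion $f(x_n)\to\sup f$ is guaranteed if and only if $\sum c_n^{d/(d+2)}/n=\infty$.

To our knowledge these criteria are new, apart from (a) with $\beta=0$. The last depends on the dimension: cosines of order $(\log n)^{-s}$ are safe precisely when $s\le1+2/d$.

Section 2 contains two lemmas on series, and §3 connects them with the steps. Sufficiency is proved in §4 for (a) and (b), and in §5 for (c). The examples of §6 prove necessity. They also show why the Hölder condition, the Armijo condition and the lower limit, none of which Wolfe's theorem needs, appear here. Open questions are in §7.

## 2. Preliminaries

The function $f$ is Fréchet differentiable on a real normed space, and gradients carry the dual norm. On $\mathbb R^d$ the norm is Euclidean. Sequences are indexed from $1$, and $C$ denotes positive constants independent of the running indices.

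DEFINITION. Let $0<\alpha\le1$ and $\beta\ge0$. We write $f\in H(\alpha,\beta)$ if, for some $L$,

$$|\nabla f(x')-\nabla f(x)|\le L(1+|x|)^\beta|x'-x|^\alpha\quad\text{whenever }|x'-x|\le1.$$

A polynomial of degree $k\ge2$ belongs to $H(1,k-2)$.

To treat (a) and (b) together we weight the gradient by $(1+|x|)^\kappa$, where $\kappa$ is $0$ or $1$. Put $\nu=\kappa+(\kappa+\beta)/\alpha$.

DEFINITION. The sequence $c_n$ is *deficient* if there is a nondecreasing sequence $R_n\ge1$ such that

$$\sum c_n(R_{n+1}-R_n)R_n^{-\kappa}<\infty,\qquad \sum b_nR_n^{-\nu}<\infty. \tag{3}$$

Think of $R_n$ as the distance travelled. The first series measures the increase of $f$ caused by that travel, and the second the increase caused by the shortest permitted steps.

Given such $R_n$, define $\bar c(r)$ for $r\ge R_1$ to be $c_n$ if $R_n\le r<R_{n+1}$, and $0$ if there is no such $n$. By (3),

$$\int_{R_1}^\infty\bar c(r)\,r^{-\kappa}\,dr<\infty. \tag{4}$$

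The next proof uses the dyadic grouping familiar from weighted Hardy inequalities.

LEMMA 1. *For $\kappa=0$, the sequence $c_n$ is deficient if and only if the series in (2) converges.*

*Proof.* If $\beta=0$, both statements say that $\sum b_n<\infty$. Let $\beta>0$, and write

$$B_n=b_1+\dots+b_n,\qquad m_n=\min_{i\le n}c_i,\qquad \lambda=\frac{\beta}{\alpha+\beta}.$$

Note that $\nu(1-\lambda)=\lambda$.

Suppose (3) holds. Let $J_k=\{n:2^k\le R_n<2^{k+1}\}$ and $U_k=\sum_{J_k}b_nR_n^{-\nu}$. Comparison with the integral of $s^{-\lambda}$ gives

$$\sum_{J_k}b_nB_n^{-\lambda}\le\frac1{1-\lambda}\Big(\sum_{J_k}b_n\Big)^{1-\lambda}\le C\,2^{k\lambda}U_k^{1-\lambda}.$$

In particular, each $J_k$ contributes a finite amount to (2). If $2^{k-1}\ge R_1$ and $n\in J_k$, then $\bar c\ge m_n$ on $[2^{k-1},2^k)$. Hence $m_n\le2^{1-k}E_k$, where $E_k$ is the integral of $\bar c$ over that interval. The contribution of $J_k$ is then at most $CE_k^\lambda U_k^{1-\lambda}\le C(E_k+U_k)$, which is summable by (3) and (4).

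Conversely, suppose the series converges. If $B_n$ is bounded, take $R_n=1$. Otherwise let $n_j$ be the first index with $B_n\ge2^j$, and put $\mu_j=m_{n_j}$. Since $b_n\le1$, we have $B_{n_j}<2^j+1$. For $j\ge2$, on the range $n_{j-1}<n\le n_j$, the $b_n$ sum to at least $2^{j-2}$, while $B_n\le2^{j+1}$ and $m_n\ge\mu_j$. Therefore

$$\sum_j a_j<\infty,\qquad a_j=2^{j(1-\lambda)}\mu_j^\lambda .$$

Choose $k_j\le n_j$ with $c_{k_j}=\mu_j$. As $\mu_j\to0$, we have $k_j\to\infty$, and we may define

$$R_n=1+\sum_{j:\,k_j<n}r_j,\qquad r_j=(2^j/\mu_j)^{1-\lambda}.$$

The first series in (3) equals $\sum\mu_jr_j=\sum a_j$. In the second, the terms with $n_j<n\le n_{j+1}$ total at most $2^{j+2}r_j^{-\nu}=4a_j$. ∎

LEMMA 2. *Let $\kappa=1$ and let $c_n$ be nonincreasing. If (3) holds and $0<\sigma\le1$, then*

$$\int_{R_1}^\infty\bar c(r)^\sigma\,\frac{dr}r<\infty\quad\text{implies}\quad\sum\frac{c_n^\sigma}n<\infty.$$

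*Moreover, $c_n$ is deficient if and only if $\sum c_n/n<\infty$.*

*Proof.* The terms of the second series in (3) are nonincreasing, so $Nb_N\le CR_N^\nu$ for all $N$. Let $M=\nu+1+1/\alpha$. Given $r\ge R_1$, take $N=\lceil r^M\rceil$. If $R_N\le r$, the inequality just noted gives $c_N\le C/r$. If $R_N>r$, then $\bar c(r)=c_n\ge c_N$ for some $n<N$. In either case

$$c_{\lceil r^M\rceil}^{\,\sigma}\le\bar c(r)^\sigma+Cr^{-\sigma}.$$

Integrating against $dr/r$ and substituting $u=r^M$ proves the implication.

By (4), deficiency therefore gives $\sum c_n/n<\infty$. For the converse take $R_n=n$ and note that $\nu\ge2$. ∎

## 3. Admissible steps

We consider infinite sequences $x_{n+1}=x_n+t_ny_n$ with $t_n>0$ and $|y_n|=1$. Write

$$g_n=\nabla f(x_n),\qquad D_n=g_n\cdot y_n,\qquad \Delta f_n=f(x_{n+1})-f(x_n).$$

We assume $D_n>0$ and set $\cos\theta_n=D_n/|g_n|$. A step may have the following properties:

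(A) $\Delta f_n\ge\varepsilon t_nD_n$;

(B) $\nabla f(z)\cdot y_n\le(1-\varepsilon)D_n$ for some $z\in[x_n,x_{n+1}]$;

(B′) $t_n\ge\varepsilon\min\{1,D_n\}$.

DEFINITION. The sequence is *admissible* if, for some fixed $0<\varepsilon<1$, every step satisfies (A) and at least one of (B), (B′).

This covers the combinations (ii), (iii) and (iii), (iv) of [1], and the weak and strong Wolfe conditions in their present-day form.

For polynomials of degree $k\ge2$ it also covers Curry's rule [4], which stops at the first zero of the derivative along the ray. Indeed (B) is then clear, and since $f$ increases along the segment, Markov's inequality for polynomials gives $D_n\le k^2\Delta f_n/t_n$. For general functions an exact line search need not satisfy (A).

LEMMA 3. *Let $f\in H(\alpha,\beta)$, and let an admissible sequence satisfy (1). Suppose that $f(x_n)$ is bounded and $\liminf(1+|x_n|)^\kappa|g_n|>0$. Then (3) holds with*

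$$R_n=1+|x_1|+t_1+\dots+t_{n-1}.$$

*Proof.* No $g_n$ vanishes and $R_n\ge1+|x_n|$, so $D_n\ge c_nR_n^{-\kappa}/C$ for all $n$. By (A), $\sum t_nD_n<\infty$, which is the first half of (3). Put

$$\rho_n=(c_nR_n^{-\kappa-\beta})^{1/\alpha}. \tag{5}$$

We claim that $t_n\ge\rho_n/C$. Since $\rho_n\le c_nR_n^{-\kappa}\le1$, this is clear if (B′) holds or $t_n>1$. Otherwise (B) gives

$$\varepsilon D_n\le(g_n-\nabla f(z))\cdot y_n\le LR_n^\beta t_n^\alpha,$$

and the claim follows again. Thus $\sum c_nR_n^{-\kappa}\rho_n<\infty$, which is the second half of (3). ∎

## 4. The convergence theorems

THEOREM 1. *Let $c_n$ be any sequence in $(0,1]$. If (2) holds, then for every $f\in H(\alpha,\beta)$ and every admissible sequence satisfying (1), either $f(x_n)\to\infty$ or $\liminf|\nabla f(x_n)|=0$.*

*If (2) fails, there are an $f\in H(\alpha,\beta)$ on $\mathbb R^3$ and an admissible sequence with $\cos\theta_n=c_n$ for which $f(x_n)$ is bounded and $|\nabla f(x_n)|=1$ for all $n$.*

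*Proof.* The first part follows from Lemmas 3 and 1 with $\kappa=0$. The second follows from Lemma 1 and Example 1 below. ∎

For $c_n=n^{-a}$, condition (2) reads $a\le\alpha/(1+\alpha+\beta)$. In particular, $\cos\theta_n\ge\delta n^{-1/k}$ suffices for every polynomial of degree $k\ge2$.

When $\beta>0$, good steps cannot always make up for bad ones. If $c_n=1$ for odd $n$ and $c_n=n^{-a}$ for even $n$, then (2) holds only for $a\le\alpha/\beta$. Failures caused by the lack of a global Lipschitz constant have been studied by Patel and Berahas [5] for the gradient method with prescribed step sizes.

The next conclusion has the form introduced by Cerami [6] in critical point theory. Its criterion does not involve $\alpha$ or $\beta$.

THEOREM 2. *Let $c_n$ be nonincreasing. If $\sum c_n/n=\infty$, then for every $f\in H(\alpha,\beta)$ and every admissible sequence satisfying (1), either $f(x_n)\to\infty$ or*

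$$\liminf\,(1+|x_n|)\,|\nabla f(x_n)|=0.$$

*If $\sum c_n/n<\infty$, this fails for some $f\in H(\alpha,\beta)$ on $\mathbb R^3$ and some admissible sequence with $\cos\theta_n=c_n$.*

*Proof.* Use Lemmas 3 and 2 with $\kappa=1$, and Example 1 for the converse. ∎

The extra factor has a use. Kurdyka, Orro and Simon [7] prove that, for a $C^1$ semialgebraic $f:\mathbb R^d\to\mathbb R$, only finitely many real numbers are limits of $f(z_k)$ along sequences with $(1+|z_k|)|\nabla f(z_k)|\to0$. For a polynomial, the first part of Theorem 2 therefore confines every finite value of $\lim f(x_n)$ to a finite set depending on $f$ alone.

## 5. Convergence to the supremum

Convergence of the values for convex minimization without bounded level sets is known for various descent methods; see Kiwiel and Murty [8] and Wei, Qi and Jiang [9]. We make no claim of novelty for constant $c_n$. Our question is how fast $c_n$ may tend to zero.

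If $f$ is concave and $f(x)\le a'<f(0)$, then

$$|x|\,|\nabla f(x)|\ge f(0)-a'. \tag{6}$$

In finite dimensions this can be improved on the average. We use the device of enlarging a convex set by a ball, which comes from the work of Dudley [10] and of Bronshtein and Ivanov [11] on polyhedral approximation. The link between small gradients and Hausdorff distances of level sets is developed by Bolte, Daniilidis, Ley and Mazet [12].

LEMMA 4. *Let $f$ be concave and differentiable on $\mathbb R^d$, $d\ge2$, and let $a\le a'<f(0)$. Put*

$$\gamma(r)=\inf\{|\nabla f(x)|:\ |x|\le r,\ a\le f(x)\le a'\},$$

*with $\inf\emptyset=\infty$. Then*

$$\int_1^\infty\big(r\gamma(r)\big)^{-d/2}\,\frac{dr}r<\infty.$$

*Proof.* The set $S=\{f\ge a\}$ is closed and convex and contains $0$. By concavity there are an integer $l\ge1$ and a number $e>0$ such that $f\ge a'+e$ on $2^{-l}S$. Hence

$$|\nabla f(x)|\operatorname{dist}(x,2^{-l}S)\ge e\quad\text{if } f(x)\le a'. \tag{7}$$

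For $j\ge0$ let $H_j$ be the supremum of $2^{-j}\operatorname{dist}(x,2^{-l}S)$ over those $x\in S$ with $2^j\le|x|_\infty<2^{j+1}$, or $0$ if there are none. We show that $\sum H_j^{d/2}<\infty$.

Let $F$ be a facet of $[-1,1]^d$. The sets $A_j=F\cap2^{-j}S$ form a decreasing sequence of compact convex sets in a space of dimension $d-1$. Suppose none is empty, and let $h_j$ be the Hausdorff distance between $A_j$ and $A_{j+l+1}$. Let $V_j$ be the $(d-1)$-dimensional volume of the set of points of that space within distance $1$ of $A_j$.

Take a point of $A_j$ at distance $h_j$ from $A_{j+l+1}$. By separation, the unit ball about this point has a cap of height $\min\{h_j,1\}$ lying outside the unit neighborhood of $A_{j+l+1}$. A cap of height $h\le1$ contains a cone of height $h$ and base radius $\sqrt h$, whose volume is a constant times $h^{d/2}$. As $h_j\le2\sqrt d$, we obtain

$$h_j^{d/2}\le C(V_j-V_{j+l+1}).$$

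Thus $\sum h_j^{d/2}<\infty$.

Now let $x\in S$ and $r=|x|_\infty\in[2^j,2^{j+1})$. Then $x/r\in A_j$ for some facet $F$. For large $j$ this must be a facet whose sets $A_i$ are all nonempty. Since $rA_{j+l+1}\subset2^{-l}S$, we have $\operatorname{dist}(x,2^{-l}S)\le rh_j$. There are finitely many facets, so $\sum H_j^{d/2}<\infty$.

Finally, (7) gives $1/\gamma(2^j)\le C\max\{1,\max_{i\le j}2^iH_i\}$, and so

$$\big(2^j\gamma(2^j)\big)^{-d/2}\le C\Big(2^{-jd/2}+\sum_{i\le j}2^{(i-j)d/2}H_i^{d/2}\Big).$$

The right side is summable in $j$. As $\gamma$ is nonincreasing, the integral converges. ∎

THEOREM 3. *Let $X=\mathbb R^d$ with $d\ge2$ and $\sigma=d/(d+2)$, or let $X$ be an infinite-dimensional Hilbert space and $\sigma=1$. Let $c_n$ be nonincreasing. If*

$$\sum\frac{c_n^\sigma}n=\infty, \tag{8}$$

*then $f(x_n)\to\sup f$ for every concave $f\in H(\alpha,\beta)$ on $X$ and every admissible sequence satisfying (1).*

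*If (8) fails, there are a concave $f$ on $X$, having a Lipschitz gradient and attaining its maximum, and an admissible sequence satisfying (1), such that $\lim f(x_n)<\max f$. Every step of this sequence maximizes $f$ on its line and satisfies (A) with $\varepsilon=\frac12$.*

*Proof.* Suppose that $a'=\lim f(x_n)<\sup f$. The class $H(\alpha,\beta)$ is invariant under translation, so we may assume $f(0)>a'$. By (6), $(1+|x_n|)|g_n|$ is bounded away from zero. In the Hilbert case this contradicts Theorem 2.

In $\mathbb R^d$, take $R_n$ from Lemma 3 with $\kappa=1$, and $\gamma$ from Lemma 4 with $a=f(x_1)$. For $R_n\le r<R_{n+1}$ we have $\gamma(r)\le|g_n|$. Hence, by (A) and (1),

$$\int_{R_1}^\infty\bar c(r)\gamma(r)\,dr\le\sum c_nt_n|g_n|<\infty.$$

For $c\ge0$ and $u>0$ we have

$$c^{d/(d+2)}\le cu+u^{-d/2};$$

the first term suffices if $c^{2/(d+2)}u\ge1$, and the second otherwise. Put $c=\bar c(r)$ and $u=r\gamma(r)$, and integrate against $dr/r$. Lemma 4 gives $\int\bar c(r)^\sigma dr/r<\infty$, and Lemma 2 then contradicts (8).

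The second part is proved in Examples 3 and 4. ∎

If $\beta=0$ and $\sup f<\infty$, the first part also yields Wolfe's full conclusion $g_n\to0$. This follows from $\sup f-f(x_n)\ge t|g_n|-Lt^{1+\alpha}$, valid for $0<t\le1$.

## 6. Some paths that fail

The first examples follow a staircase in $\mathbb R^3$. Let $y_n=e_1$ for odd $n$ and $y_n=e_2$ for even $n$, and start at $x_1=s_1e_1$ with $s_1\ge1$. Write $s(x)=x\cdot(e_1+e_2)$ and $s_n=s(x_n)$. Then $s_{n+1}=s_n+t_n$ and $s_n/\sqrt2\le|x_n|\le s_n$.

Fix a smooth function $h$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ equal to $1$ near $0$ and vanishing for $|x|\ge\frac12$. For numbers $F_n\ge0$, radii $\rho_n$ and vectors $v_n$, put

$$\psi(x)=\sum F_n\,h\Big(\frac{s(x)-s_n}{t_n}\Big)+\sum\chi\Big(\frac{x-x_n}{\rho_n}\Big)\,v_n\cdot(x-x_n).$$

LEMMA 5. *Suppose $0<\rho_n\le1$, $t_n\ge\rho_n+\rho_{n+1}$ and $s_n\to\infty$. Then $\psi$ is smooth, $\psi(x_{n+1})-\psi(x_n)=F_n$, and $\nabla\psi(x_n)=v_n$. If also*

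$$M_n:=|v_n|+F_n/t_n\le C\rho_n^\alpha s_n^\beta, \tag{9}$$

*then $\psi\in H(\alpha,\beta)$.*

*Proof.* Both sums are locally finite. The terms of the second have disjoint supports, since $|x_n-x_m|\ge(\rho_n+\rho_m)/\sqrt2$ for $m\ne n$. The $n$th term of the first has nonzero gradient only where $s_n<s(x)<s_{n+1}$. The stated values and gradients follow.

In either sum, the gradient of the $n$th term is bounded by $CM_n$ and has Lipschitz constant at most $CM_n/\rho_n$. Its $\alpha$-Hölder constant is therefore at most $CM_n\rho_n^{-\alpha}\le Cs_n^\beta$. If $|x'-x|\le1$, at most four terms contribute to $\nabla\psi(x')-\nabla\psi(x)$, and each has $s_n\le C(1+|x|)$. ∎

EXAMPLE 1 (Every deficient sequence fails). Let (3) hold. We may assume $R_n\to\infty$. For otherwise $c_n\to0$, and (3) is preserved if we add $1$ to the increments $R_{n+1}-R_n$ along a subsequence on which $c_n$ is summable.

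Take $\rho_n$ from (5), and set $s_1=R_1$ and

$$t_n=R_{n+1}-R_n+\rho_n+\rho_{n+1},$$

so that $s_n\ge R_n$. Let

$$F_n=c_ns_n^{-\kappa}t_n,\qquad v_n=s_n^{-\kappa}\Big(c_ny_n+\big(\sqrt{1-c_n^2}-1\big)e_3\Big).$$

Then $M_n\le3c_nR_n^{-\kappa}=3\rho_n^\alpha R_n^\beta$, so (9) holds. Choose a smooth $w$, bounded together with its first two derivatives, with $w(s)=s^{-\kappa}$ for $s\ge1$. The function

$$f(x)=\psi(x)+w(s(x))\sin(x\cdot e_3)$$

belongs to $H(\alpha,\beta)$, and

$$g_n=s_n^{-\kappa}\big(c_ny_n+\sqrt{1-c_n^2}\,e_3\big).$$

Thus $\cos\theta_n=c_n$, $\Delta f_n=t_nD_n$ and $g_{n+1}\cdot y_n=0$. The steps satisfy the strong Wolfe conditions with any constants. Also $|g_n|=s_n^{-\kappa}$, so $(1+|x_n|)^\kappa|g_n|\ge1/\sqrt2$.

It remains to see that $\sum F_n<\infty$. Since $s_n\ge R_n$, the parts arising from $R_{n+1}-R_n$ and from $\rho_n$ converge by (3). For the remaining part, considering the larger of $\rho_n$ and $\rho_{n+1}$ gives

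$$c_nR_n^{-\kappa}\rho_{n+1}=R_n^\beta\rho_n^\alpha\rho_{n+1}\le R_n^\beta\rho_n^{1+\alpha}+R_{n+1}^\beta\rho_{n+1}^{1+\alpha}.$$

This is summable because $R_n^\beta\rho_n^{1+\alpha}=b_nR_n^{-\nu}$. The proofs of Theorems 1 and 2 are complete.

EXAMPLE 2 (The differences from Wolfe's theorem). In (i) and (ii), let $\beta>0$, $f=\psi$, $s_1=2$ and $\rho_n=2^{-n\beta/\alpha}$. In both cases $s_n\ge2^n$, condition (9) holds, $f(x_n)$ is bounded, and $y_n$ is the direction of the gradient.

(i) *The lower limit cannot be replaced by a limit.* For odd $n$ take $t_n=2^{n+2}$ and $v_n=4^{-n}y_n$. For even $n$ take $t_n=2\rho_n$ and $v_n=y_n$. Let $F_n=t_n|v_n|$. The sequence is admissible, but $|g_n|=1$ for even $n$.

(ii) *Conditions (iv), (v) of [1] cannot replace admissibility.* Take $t_n=2^n$, $v_n=y_n$ and $F_n=\rho_n$. For $0\le t\le1$,

$$f(x_n+ty_n)-f(x_n)=t\,\chi(ty_n/\rho_n)\le\rho_n/2.$$

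Each step therefore passes the first zero of the directional derivative and gains more than it would by stopping there, which implies (iv) and (v). Yet $|g_n|=1$ for all $n$.

(iii) *Uniform continuity of $\nabla f$ permits no sequence $c_n\to0$.* Repeat Example 1 with $\kappa=0$, $\rho_n=2^{-n}$, and any nondecreasing $R_n\to\infty$ for which $\sum c_n(R_{n+1}-R_n)<\infty$. In each sum defining $\psi$, the gradients of the terms are uniformly continuous, are $O(c_n)$, and are nonzero on disjoint sets. So $\nabla f$ is uniformly continuous, while $f(x_n)$ is bounded and $|g_n|=1$.

The concave examples smooth a support function by Moreau's envelope [13]. The path oscillates across one ridge until $c_n$ has become small, and then takes one long step to the next ridge. Unlike the example of Bolte and Pauwels [14] for exact line search, in which the points fail to converge, here the values have the wrong limit. Put $\Lambda=32$.

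LEMMA 6. *Let $c_n$ be nonincreasing, and let positive numbers $\eta_j,\omega_j$ satisfy*

$$\eta_j/4\le\eta_{j+1}\le\eta_j\le1,\qquad\omega_j\le\eta_j,\qquad\sum\omega_j<\infty,\qquad\omega_j\eta_j\ge c_{2^{j-1}}.$$

*Suppose a Hilbert space $X$ contains vectors $p_i$ $(i\ge1)$ and $q_j$ $(j\ge2)$ with $|p_i|\le C\Lambda^i$, $|q_j|\le C\Lambda^{-j}/\eta_j$, and*

$$q_j\cdot p_i=1\ \text{ for } i=j-1,j,\qquad q_j\cdot p_i\le\tfrac12\ \text{ otherwise}. \tag{10}$$

*Then $X$ carries a function and a sequence as in the second part of Theorem 3.*

*Proof.* We have $|q_j|\le C8^{-j}$, so the closed convex hull $Q$ of the $q_j$ is compact and contains $0$. Define

$$f(x)=-\max_{q\in Q}\big(q\cdot x-\tfrac12|q|^2\big)=\tfrac12\operatorname{dist}(x,Q)^2-\tfrac12|x|^2.$$

This function is concave, with maximum $f(0)=0$. Its gradient is minus the projection on $Q$, and so is Lipschitz continuous. By (10), $p_j$ is an outer normal to $Q$ at every $q\in[q_j,q_{j+1}]$. For such $q$ and $\tau\ge0$, therefore,

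$$\nabla f(q+\tau p_j)=-q,\qquad f(q+\tau p_j)=-\tau-\tfrac12|q|^2. \tag{11}$$

Each step will lead from a point $x=q+\tau p$ of this form to another, $x'=q'+\tau'p'$, where

$$q\cdot p=q\cdot p'=q'\cdot p'=1,\qquad q'\cdot p=1-\omega,\qquad\omega\ge0.$$

We always choose $\tau'=\tau(1-\omega)-q'\cdot(q'-q)$. Direct calculation gives

$$q'\cdot(x'-x)=0,\qquad -q\cdot(x'-x)=\tau\omega+|q'-q|^2, \tag{12}$$

$$\big(\tau+\tfrac12|q|^2\big)-\big(\tau'+\tfrac12|q'|^2\big)=\tau\omega+\tfrac12|q'-q|^2. \tag{13}$$

Provided $\tau,\tau'\ge0$, the step thus maximizes $f$ on its line and satisfies (A) and (B) with $\varepsilon=\frac12$.

The steps come in stages $j=J,J+1,\dots$, where $J$ is large enough that $\omega_j\le\frac14$ throughout. We start at $q_J+p_J$. Stage $j$ begins with $p=p_j$ and with $q$ in the half of $[q_j,q_{j+1}]$ next to $q_j$.

First take $2^j+1$ *short* steps, with $p'=p_j$ and $\omega=0$, letting $q'$ be $q_{j+1},q_j,\dots,q_{j+1}$ in turn. Then take one *long* step, with $p'=p_{j+1}$ and $\omega=\omega_j$. Its $q'$ is chosen in the half of $[q_{j+1},q_{j+2}]$ next to $q_{j+1}$. This is possible because, on that half, $q'\cdot p_j$ falls from $1$ to at most $\frac34$.

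As long as $0\le\tau\le2$, the right sides of (13) total at most

$$\sum_{j\ge J}\big(2\omega_j+C\,2^j64^{-j}\big).$$

Enlarge $J$ so that this sum, and every $\frac12|q|^2$ that occurs, is at most $\frac14$. Induction then gives $\frac12\le\tau\le\frac54$ at every point. So the sequence is admissible, and $f(x_n)\le-\frac12$ by (11).

We finally estimate the angles in stage $j$. By (10), $|q_{j+1}-q_j|\,|p_{j+1}|\ge\frac12$. A short step therefore has $|q'-q|\ge\Lambda^{-j}/C$, and

$$|x'-x|\le|q'-q|\,(1+|q'|\,|p_j|)\le C|q'-q|/\eta_j.$$

By (12) its cosine is

$$\frac{|q'-q|^2}{|q|\,|x'-x|}\ge\frac{\eta_j^2}C\ge\frac{\omega_j\eta_j}C.$$

The long step has $|x'-x|\le C\Lambda^j$, so by (12) its cosine is also at least $\omega_j\eta_j/C$. If the $n$th step lies in a stage $j>J$, then $n>2^{j-1}$, and so $\omega_j\eta_j\ge c_n$. The finitely many steps of stage $J$ have positive cosines. Hence (1) holds. ∎

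EXAMPLE 3 (Infinite dimension). Let $c_n$ be nonincreasing with $\sum c_n/n<\infty$. With $e_j$ orthonormal, take

$$q_j=\Lambda^{-j}e_j,\qquad p_j=\Lambda^je_j+\Lambda^{j+1}e_{j+1},\qquad\eta_j=1,\qquad\omega_j=c_{2^{j-1}}.$$

Then $\sum\omega_j<\infty$ by Cauchy condensation, and Lemma 6 applies.

EXAMPLE 4 (Dimension $d\ge2$). Let $c_n$ be nonincreasing with $\sum c_n^{d/(d+2)}/n<\infty$. The numbers $\xi_j=c_{2^{j-1}}^{2/(d+2)}$ are nonincreasing, and $\sum\xi_j^{d/2}<\infty$.

We shall make the cross sections of a level set shrink by cutting small caps from a paraboloid, layer after layer. A similar pattern of cuts, on concentric spheres, is used for a different problem by Balasundaram, Mahendran and Vaze [15].

*The layers.* A layer of mesh $h$ is a list of all points of the grid $\{0,h,\dots,1\}^{d-2}$, each occurring once, with consecutive points at distance $h$, which begins and ends at corners of the cube. Such a list exists from any starting corner: by induction on the dimension, traverse successive slices alternately forward and backward. For $d=2$ a layer is a single point. In general it has between $h^{2-d}$ and $2^{d-2}h^{2-d}$ entries.

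Join layers of meshes $h_1=1,h_2,\dots$ into one list $u_1,u_2,\dots$, each layer starting with a repetition of the corner at which the previous one ended. If $j$ is the first index after layer $m$, take $h_{m+1}=h_m/2$ when $\xi_j\le h_m^2/4$, and $h_{m+1}=h_m$ otherwise.

We have $\sum h_m^2<\infty$. The layers followed by a halving have distinct meshes and contribute at most $\frac43$. On any other layer $\xi_j>h_m^2/4$ throughout, so the sum of $\xi_j^{d/2}$ over that layer is at least $2^{-d}h_m^2$.

For $j$ in layer $m$, put

$$\eta_j=h_m^2,\qquad\omega_j=h_m^d,\qquad\zeta_j=2\sum_{l\ge m}h_l^2.$$

By construction $\eta_j\ge\xi_j$, so $\omega_j\eta_j\ge c_{2^{j-1}}$. Also $\sum\omega_j\le2^{d-2}\sum h_m^2<\infty$. The other numerical hypotheses of Lemma 6 are immediate.

*The vectors.* Let $P(u,\zeta)=(1,u,\zeta-|u|^2)\in\mathbb R^d$ and $p_i=\Lambda^iP(u_i,\zeta_i)$. For $j\ge2$, let $h$ be the mesh of the layer containing $j-1$. If $j$ lies in the same layer, put $e=(u_j-u_{j-1})/h$, $v=(u-u_{j-1})/h$, and

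$$\ell_j(u,\zeta)=\Lambda+v\cdot e-\Lambda|v|^2+\Lambda\,\frac{\zeta-\zeta_{j-1}}{h^2}. \tag{14}$$

If $j$ begins a new layer, put

$$\ell_j(u,\zeta)=1+(\Lambda-1)\,\frac{\zeta-\zeta_j-|u-u_j|^2}{2h^2}. \tag{15}$$

In either case $\ell_j$ is a linear function of $P(u,\zeta)$ with coefficients $O(1/\eta_j)$. Define $q_j$ by $q_j\cdot P=\Lambda^{-j}\ell_j$. The norm bounds of Lemma 6 hold, and

$$q_j\cdot p_i=\Lambda^{i-j}\ell_j(u_i,\zeta_i).$$

Both formulas give $\ell_j(u_j,\zeta_j)=1$ and $\ell_j(u_{j-1},\zeta_{j-1})=\Lambda$. These are the equalities in (10).

*Indices $i>j$.* We show that $\ell_j(u_i,\zeta_i)\le0$. Consider (14) first. If $i$ lies in the layer of $j$, then $v$ is an integer vector other than $0$ and $e$. Either $|v|=1$ and $v\cdot e\le0$, or $|v|^2\ge2$ and $\Lambda(|v|^2-1)\ge|v|$. Both cases give the claim. If $i$ lies in a later layer, then $\zeta_i\le\zeta_{j-1}-2h^2$, and the claim follows from $v\cdot e-\Lambda|v|^2\le1$.

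In (15) the new mesh is at least $h/2$, so $\zeta_i-\zeta_j-|u_i-u_j|^2\le-h^2/4$. Hence $\ell_j(u_i,\zeta_i)\le1-\frac{31}8<0$.

*Indices $i=j-1-k$ with $k\ge1$.* Here

$$0\le\zeta_i-\zeta_{j-1}\le2(\eta_i+\dots+\eta_{j-2})\le\tfrac83\,4^kh^2.$$

Both formulas then give

$$\ell_j(u_i,\zeta_i)\le\Lambda+1+\tfrac83\,4^k\Lambda\le4^{k+1}\Lambda,$$

so that $q_j\cdot p_i\le4^{k+1}\Lambda^{-k}\le\frac12$.

Thus (10) holds and Lemma 6 applies. The proof of Theorem 3 is complete.

## 7. Problems and cautions

Three questions remain.

1. Lemma 3 and Example 1 show that deficiency decides the conclusion of Theorem 2 for arbitrary $c_n$. Is there an explicit series test without monotonicity, and what is its analogue for Theorem 3?
2. Is the exponent $1/k$ of §4 best possible among polynomials of degree $k$? We have shown this only in the larger class $H(1,k-2)$.
3. How far can (8) be relaxed for concave functions that are also semialgebraic?

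Theorem 3 does not address the question of Oettli recorded in [1], which concerns exact line searches without condition (A). Also, our necessity statements concern all sequences obeying (1), and a particular method may converge for reasons that its angles do not reveal. They do show that a safeguard such as $\cos\theta_n\ge n^{-a}$, however small $a>0$ may be, does not by itself ensure that a concave function of two variables with Lipschitz gradient will be maximized.
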